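\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Exact Value of Memory in Approximate Multi-Step Proximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a multi-step proximal point method gains from its memory when every proximal step has relative error $\gamma\in(0,1)$. For $\mu$-strongly convex objectives and step size $\beta$, the best linear rate of a $\tau$-step method with constant coefficients is
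\[
1-(2+o(1))\,\frac{1-\gamma}{1+\gamma}\left(\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}}\right)^{\tau-1}\beta\mu \qquad\text{as }\beta\mu\to0 .
\]
A cascade of running averages approaches this constant without any smoothness assumption, and planar quadratics show that it cannot be exceeded. For the subfamily studied by Huang and Sun, which averages only past iterates, the optimal gain has order $\tau^{\arccos(\gamma)/\pi}$. Their convergence bound requires $\gamma<\beta\mu/(2+\beta\mu)$ and weakens as $\tau$ grows.
\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{\vx\in\R^n} F(\vx),
\]
where $F$ is closed, proper and $\mu$-strongly convex, with minimizer $\vx^*$. A multi-step proximal point method forms a center $\tilde\vx^{(k)}$ from its last $\tau$ steps, and then takes an approximate proximal step from that center:
\begin{equation}\label{eq:method}
\tilde\vx^{(k)}=\sum_{j=1}^{\tau}\left(\xi_j\vx^{(k+1-j)}+\eta_j\tilde\vx^{(k-j)}\right),\qquad
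\vx^{(k+1)}\approx\prox_{\beta F}(\tilde\vx^{(k)}).
\end{equation}
The coefficients are real and satisfy $\sum_j(\xi_j+\eta_j)=1$. Such a method can be run with $\tau$ stored vectors, namely the partial sums of the next $\tau$ centers. We call it \emph{plain} if $\eta=0$.

Huang and Sun \cite{HS} analyze plain methods, including the backward differentiation formulas (BDF), under the assumption that each step is \emph{$\gamma$-contractive}:
\begin{equation}\label{eq:contractive}
\|\vx^{(k+1)}-\prox_{\beta F}(\tilde\vx^{(k)})\|\le\gamma\,\|\tilde\vx^{(k)}-\prox_{\beta F}(\tilde\vx^{(k)})\|.
\end{equation}
Their main strongly convex result \cite[Theorem 5.7]{HS} gives the rate per iteration
\begin{equation}\label{eq:old}
\left(\gamma+\frac{(1+\gamma)\|\xi\|_1}{1+\beta\mu}\right)^{1/\tau}.
\end{equation}
This is below one only if $\gamma<\beta\mu/(2+\beta\mu)$, and it is best at $\tau=1$. It therefore leaves open whether additional steps help at all. We answer this question for every fixed $\gamma\in(0,1)$ in the badly conditioned regime $\beta\mu\to0$.

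\subsection{Related Work}

\paragraph{Approximate proximal point methods.}
Relative error criteria go back to Rockafellar \cite{Roc}. The accelerated schemes of \cite{MS,BTB} tolerate a constant relative error, but their inner solver must also return a certified (approximate) subgradient. Condition \eqref{eq:contractive} provides none. With exact steps, the triple momentum method \cite{VFL} applied to the Moreau envelope has $\tau=2$ and is already optimal \cite{DT}, so further memory brings no gain.

\paragraph{Relative gradient error.}
Condition \eqref{eq:contractive} says that the gradient of the Moreau envelope is known up to relative error $\gamma$. The case $\tau=1$ was settled by de Klerk, Glineur and Taylor \cite{KGT} and by Gannot \cite{Gan}. Momentum methods are studied in \cite{LRP,Gan,Kor,Vas,VTG}. In particular, Vasin, Tyurin and Gasnikov \cite{VTG} retain full acceleration on $L$-smooth functions when $\gamma\lesssim(\mu/L)^{1/4}$, and their guarantees extend to $\gamma\le1/3$, where they are no longer accelerated. Vasin and Gasnikov \cite{VG} use quadratics with affine oracles to show that a fixed error rules out full acceleration. We know of no earlier result that gives the optimal rate as a function of $\tau$ when $\tau\ge2$ and $\gamma>0$.

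\paragraph{Frequency-domain techniques.}
Our convergence proof uses noncausal O'Shea--Zames--Falb multipliers \cite{ZF} with exponential weights, following \cite{LRP,Fre}. The constant $\Theta$ below is familiar in classical control as the gain ratio of a lead compensator with maximal phase $\arccos\gamma$. Our main lower bound adds a degree constraint to Schwarz lemma arguments such as those in \cite{WCJG}, and uses the phase growth inequality for stable polynomials (see \cite{Ran}). In Section \ref{sec:plain}, the weights are modeled on fractional multi-step formulas \cite{Lub}, and the separation argument that produces a multiplier is adapted from \cite{KS,PT}.

\subsection{Contributions}
Throughout, $0<\gamma<1$ and
\[
m=\beta\mu,\qquad q=\frac m{1+m},\qquad s=\sqrt{1-\gamma^2},\qquad \nu=\frac{\arccos\gamma}{\pi},\qquad \Theta=\frac{1+s}{1-s}.
\]
Let $\rho_\tau(m)$ be the infimum of the worst-case rates (Definition \ref{def:rate}) of all methods \eqref{eq:method}. Our main result is that, for every $\tau\ge1$,
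\begin{equation}\label{eq:main}
\boxed{\ \lim_{m\to0}\frac{1-\rho_\tau(m)}{m}=2\,\frac{1-\gamma}{1+\gamma}\,\Theta^{\tau-1}.\ }
\end{equation}
Each additional stored vector thus multiplies the attainable speed by exactly $\Theta$. At $\gamma=1/2$ this factor is $7+4\sqrt3\approx13.9$. The individual results are as follows.
\begin{itemize}
\item We bound the rate of every $\tau$-step method from below, for all $m>0$ (Theorem \ref{th:lower}).
\item We construct methods that converge linearly for every step size and approach this bound as $m\to0$. Their coefficients do not depend on $\mu$ or $\beta$ (Theorem \ref{th:upper}).
\item We show that the best plain method gains a factor of order $\tau^\nu$, and no more (Theorem \ref{th:plain}). Averaging past centers is therefore essential for \eqref{eq:main}.
\end{itemize}
Section \ref{sec:setting} fixes notation. Sections \ref{sec:quad} and \ref{sec:general} prove the two halves of \eqref{eq:main}. Section \ref{sec:plain} treats plain methods, and Section \ref{sec:conclusion} discusses the scope of the results.

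\section{Approximate multi-step methods}\label{sec:setting}
Write
\[
\vy_k=\tilde\vx^{(k)},\qquad \vp_k=\prox_{\beta F}(\vy_k),\qquad \vg_k=\vy_k-\vp_k\in\beta\,\partial F(\vp_k),\qquad \vd_k=\vy_k-\vx^{(k+1)} .
\]
Then \eqref{eq:contractive} reads $\|\vd_k-\vg_k\|\le\gamma\|\vg_k\|$. With $\zeta$ acting as the backward shift, \eqref{eq:method} becomes
\begin{equation}\label{eq:AB}
A(\zeta)\vy+B(\zeta)\vd=0,\qquad A(\zeta)=1-\sum_{j=1}^\tau(\xi_j+\eta_j)\zeta^j,\qquad B(\zeta)=\sum_{j=1}^\tau\xi_j\zeta^j .
\end{equation}
A $\tau$-step method is thus a pair of real polynomials of degree at most $\tau$ with $A(0)=1$ and $A(1)=B(0)=0$. It is plain when $A+B=1$.

\begin{definition}\label{def:rate}
The \emph{worst-case rate} $\rho$ of a method is the infimum of those $\varrho>0$ for which some constant $C$ satisfies
\[
\|\vx^{(k)}-\vx^*\|\le C\varrho^kR,\qquad k\ge1,
\]
in every dimension, for every $\mu$-strongly convex $F$, all initial vectors $\vx^{(1-j)},\tilde\vx^{(-j)}$ ($1\le j\le\tau$) within distance $R$ of $\vx^*$, and all steps satisfying \eqref{eq:contractive}.
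\end{definition}
The rate depends on $\beta$ and $\mu$ only through $m$. It is nonincreasing in $m$, since the function classes are nested.

\paragraph{Example: Inexact gradient methods.}
An $L$-smooth, $\mu_0$-strongly convex function $f$ with $\mu_0<L$ is the Moreau envelope, with $\beta=1/L$, of a function $F$ with $q=\mu_0/L$, and conversely. Here $\vg_k=\nabla f(\vy_k)/L$. Our proofs apply to $\vy_k$ as well as to $\vx^{(k)}$, so \eqref{eq:main} also holds for $\tau$-step gradient methods with relative gradient error $\gamma$, with $\mu_0/L$ in place of $m$.

\section{Lower bounds over quadratic functions}\label{sec:quad}

\subsection{Rotated errors}
Let $\mD=\{z\in\mathbb C:|z-1|\le\gamma\}$ and $P_\Lambda=A+\Lambda B$. Note that $P_\Lambda(0)=1$.

\begin{lemma}\label{lem:sector}
Let $\Lambda_0\le\Lambda_1$ be real numbers with $\Lambda_0\in q\mD$ and $\Lambda_1\in\mD$. In the disc $|\zeta|<1/\rho$, the polynomials $P_{\Lambda_0}$ and $P_{\Lambda_1}$ have no zeros, and
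\[
\left|\arg (P_{\Lambda_0}/P_{\Lambda_1})\right|<\pi/2+\pi\nu .
\]
\end{lemma}
\begin{proof}
Let $\Omega=\bigcup_{q\le\lambda\le1}\lambda\mD$. For $q\le\lambda<1$, the function $\beta F(x)=\frac{\lambda}{2(1-\lambda)}|x|^2$ on $\mathbb C=\R^2$ has $g_k=\lambda y_k$, so $d_k=\Lambda y_k$ is admissible for each $\Lambda\in\lambda\mD$. A zero $\zeta$ of $P_\Lambda$ gives the trajectory $y_k=\zeta^{-k}$, $x^{(k+1)}=(1-\Lambda)\zeta^{-k}$. Hence $|\zeta|\ge1/\rho$ if $\Lambda\ne1$. By Hurwitz's theorem, $P_\Lambda$ has no zeros in the disc for any $\Lambda\in\Omega$.

Now take $w$ in the sector $\Sigma=\bigcup_{t>0}t\mD=\{w\ne0:|\arg w|\le\pi/2-\pi\nu\}$. Inversion maps $\mD$ onto the convex set $s^{-2}\mD$. Therefore $1/\Lambda_1+1/(w\Lambda_1)\in(1+t)s^{-2}\mD$ for some $t>0$, that is, $w\Lambda_1/(1+w)=\lambda z$ with $0<\lambda<1$ and $z\in\mD$. With $c=\Lambda_0/\Lambda_1\in(0,1]$,
\[
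\Lambda:=\frac{\Lambda_0+w\Lambda_1}{1+w}=(1-\lambda)\Lambda_0+\lambda\big(c\Lambda_1+(1-c)z\big)\in\big((1-\lambda)q+\lambda\big)\mD\subset\Omega .
\]
So $P_{\Lambda_0}+wP_{\Lambda_1}=(1+w)P_\Lambda$ does not vanish in the disc, and $P_{\Lambda_0}/P_{\Lambda_1}$ avoids $-\Sigma$.
\end{proof}

\subsection{A Schwarz lemma with a degree constraint}
Call a real polynomial $U$ \emph{stable} if $U(0)>0$ and its zeros lie in the open left half-plane. Let $\phi_U(\omega)$ be the continuous argument of $U(i\omega)$ with $\phi_U(0)=0$. It increases to $(\pi/2)\deg U$ as $\omega\to\infty$.

\begin{lemma}\label{lem:schwarz}
Let $U,V$ be stable of degree $\tau$, with $\phi_U-\phi_V\le\pi/2+\pi\nu$ on $(0,\infty)$. For $0<t_0<t_1$,
\[
\frac{U(t_1)/V(t_1)}{U(t_0)/V(t_0)}\le\frac{t_1}{t_0}\,\Theta^{\tau-1}.
\]
\end{lemma}
\begin{proof}
Define $\theta_j(\omega)=\arctan(\omega/t_j)$ for $j=0,1$, and
\[
\psi_U=2\phi_U+\theta_0+\theta_1,\qquad \ell(\omega)=\frac12\log\frac{t_1^2+\omega^2}{t_0^2+\omega^2}.
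\]
The function $\ell$ decreases from $\log(t_1/t_0)$ to $0$.

\emph{A product formula.} The function $\psi_U$ is the phase of $Y(t)=U(t)^2(t+t_0)(t+t_1)$, and it increases strictly from $0$ to $(\tau+1)\pi$. Define $u_1<\dots<u_\tau$ by $\psi_U(u_k)=k\pi$. The polynomial $Y(t)-Y(-t)$ has degree at most $2\tau+1$ and vanishes at $0$ and $\pm iu_k$. It is therefore a constant multiple of $t\prod_k(t^2+u_k^2)$. At $t=t_j$ its value is $2t_j(t_0+t_1)U(t_j)^2$. Consequently
\begin{equation}\label{eq:product}
\log\frac{U(t_1)}{U(t_0)}=\sum_{k=1}^\tau\ell(u_k).
\end{equation}
The same formula holds for $V$, with nodes $v_k$ defined by $\psi_V(v_k)=k\pi$.

\emph{Phase growth.} We have $2\omega\phi_U'\ge|\sin2\phi_U|$. For a linear factor this is an equality. For a factor $t^2+bt+c$ with $b,c>0$, it reduces to $c+\omega^2\ge|c-\omega^2|$. It passes to products because $|\sin|$ is subadditive. Moreover,
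\[
\omega(\theta_0+\theta_1)'=\sin(\theta_0+\theta_1)\cos(\theta_0-\theta_1),\qquad
\omega|\ell'|=\sin(\theta_0+\theta_1)\sin(\theta_0-\theta_1).
\]
Since $\cos(\theta_0-\theta_1)\ge|\cos(\theta_0+\theta_1)|$, it follows that
\begin{equation}\label{eq:growth}
\omega\psi_U'\ge\sin(\theta_0+\theta_1)\big(|\sin2\phi_U|+|\cos(\theta_0+\theta_1)|\big)\ge\omega|\ell'|\,|\cos\psi_U| ,
\end{equation}
and likewise for $V$.

\emph{Pairing the nodes.} We claim that $\ell(u_{k+1})-\ell(v_k)\le\log\Theta$ for $1\le k<\tau$. This is clear if $u_{k+1}\ge v_k$. Otherwise, on $[u_{k+1},v_k]$, the function $\psi_U-(k+1)\pi$ increases from $0$ and the function $k\pi-\psi_V$ decreases to $0$. Their sum is $2(\phi_U-\phi_V)-\pi\le2\pi\nu$, so they cross at a height of at most $\pi\nu<\pi/2$. Apply \eqref{eq:growth} to $U$ before the crossing and to $V$ after it:
\[
\ell(u_{k+1})-\ell(v_k)\le2\int_0^{\pi\nu}\frac{dx}{\cos x}=\log\frac{1+\sin\pi\nu}{1-\sin\pi\nu}=\log\Theta .
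\]
The two unpaired nodes contribute $\ell(u_1)-\ell(v_\tau)\le\log(t_1/t_0)$. Summing and using \eqref{eq:product} proves the lemma.
\end{proof}

\begin{theorem}\label{th:lower}
For every $m>0$, every $\tau$-step method has $\rho\ge1$ or
\[
\frac{1-\rho}{1+\rho}\le\frac{1-\gamma}{1+\gamma}\,\Theta^{\tau-1}\,\frac m{1+m}.
\]
\end{theorem}
\begin{proof}
Let $\rho<\varrho<1$, $\Lambda_0=(1-\gamma)q$ and $\Lambda_1=1+\gamma$. Put
\[
\zeta(t)=\frac{1-t}{\varrho(1+t)},\qquad U(t)=(1+t)^\tau P_{\Lambda_0}(\zeta(t)),\qquad V(t)=(1+t)^\tau P_{\Lambda_1}(\zeta(t)).
\]
The closed right half-plane, including $\infty$, is mapped onto $|\zeta|\le1/\varrho$. By Lemma \ref{lem:sector}, $U$ and $V$ are stable of degree $\tau$ and satisfy the phase condition of Lemma \ref{lem:schwarz}. At $t_1=1$ we have $\zeta=0$ and $U/V=1$. At $t_0=(1-\varrho)/(1+\varrho)$ we have $\zeta=1$ and $U/V=\Lambda_0/\Lambda_1$. Hence $t_0\le\Theta^{\tau-1}\Lambda_0/\Lambda_1$. Let $\varrho\downarrow\rho$.
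\end{proof}

For $\tau=1$, equality gives the optimal rate of inexact gradient descent \cite[Eq.~(1.9)]{Gan}.

\section{Convergence over general functions}\label{sec:general}
We now show that Theorem \ref{th:lower} is sharp as $m\to0$, even for nonsmooth $F$. Table \ref{tab:rates} compares the resulting guarantees.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Methods}&\textbf{$1-\rho$ as $m\to0$}&\textbf{Reference}\\\hline
plain $\tau$-step, bound \eqref{eq:old}&no guarantee&\cite{HS}\\
best one-step&$\sim2\frac{1-\gamma}{1+\gamma}\,m$&\cite{KGT,Gan}\\
best plain $\tau$-step&of order $\tau^\nu m$&Theorem \ref{th:plain}\\
best $\tau$-step&$\sim2\frac{1-\gamma}{1+\gamma}\,\Theta^{\tau-1}m$&Theorems \ref{th:lower}, \ref{th:upper}\\\hline
\end{tabular}
\caption{\textbf{Rates at a fixed error level $\gamma$.}}
\label{tab:rates}
\end{table}

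\subsection{A frequency criterion}
Write $A=(1-\zeta)a$, and set $E=B/a$ and $S=E(1)$. Suppose that $S>0$. A \emph{multiplier} for the method is a series
\[
\kappa(\zeta)=\kappa_0-\sum_{j\ge1}\kappa_j\zeta^j,\qquad \kappa_1\ge\kappa_2\ge\dots\ge0,\qquad \kappa(1)=\gamma/S .
\]
Its \emph{margin} is the function
\[
\Delta(\zeta)=s^2+2\Re[(1-\zeta)\bar\kappa]-|1-\bar\kappa E|^2,\qquad\text{where }\bar\kappa=\overline{\kappa(\zeta)} .
\]
On the unit circle,
\begin{equation}\label{eq:positive}
\Re[(1-\zeta)\bar\kappa]=\Re\Big[\kappa_0(1-\zeta)+\sum_{j\ge1}(\kappa_j-\kappa_{j+1})(1-\bar\zeta^j)\Big]\ge0 .
\end{equation}

\begin{proposition}\label{prop:criterion}
Let $\Gamma\ge2$. Suppose that on $|\zeta|\le1+2/\Gamma$ the polynomial $a$ has no zeros, and $E$ and $\kappa$ are analytic and bounded by $\Gamma$. Suppose also that $\Delta\ge1/\Gamma$ on $|\zeta|=1$. For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\gamma$ and $\varepsilon$, such that
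\[
1-\rho\ge(1-\varepsilon)(1-\gamma)\,S\,\min\{m,c\,\Gamma^{-12}\}\qquad\text{for all }m>0 .
\]
\end{proposition}
\begin{proof}
By monotonicity we may assume $m\le c\Gamma^{-12}$. Put $r=2(1-\varepsilon)(1-\gamma)Sm\le2c\Gamma^{-11}$ and $\varrho=\sqrt{1-r}$. Since $1-\varrho\ge r/2$, it suffices to prove $\rho\le\varrho$.

\emph{Step 1: Choice of constants.} Let $\delta=c'\Gamma^{-6}$ and $\kappa_*=\kappa(\varrho^{-2})$. We choose first $c'$ and then $c$ small in terms of $\gamma$ and $\varepsilon$, so that $\varrho^{-2}\le1+\delta$. By Cauchy's estimates on $|\zeta|\le1+1/\Gamma$, the function $\Delta$ is $O(\Gamma^5)$-Lipschitz and $\kappa/\kappa(1)$ is $(\Gamma^3/\gamma)$-Lipschitz. Also $\Delta(1)=2\gamma(1-\gamma)$ and $r\kappa(1)/m=(1-\varepsilon)\Delta(1)$. Hence $0<\kappa_*\le\kappa(1)$, and
\begin{align}
\Delta(\zeta)&\ge\frac1{2\Gamma}&&\text{if }1\le|\zeta|\le1+\delta,\label{eq:far}\\
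\Delta(\zeta)-\frac{r|\zeta\kappa(\zeta)|^2}{m\kappa_*}&\ge\varepsilon\gamma(1-\gamma)&&\text{if }|\zeta-1|\le\delta.\label{eq:near}
\end{align}
For complex vectors $\vg,\vd$ and $\vw=\vd-(1-\kappa\bar E)\vg$, completing the square gives
\begin{equation}\label{eq:square}
\gamma^2\|\vg\|^2-\|\vd-\vg\|^2-2\Re\langle E\vd+(1-\zeta)\vg,\kappa\vg\rangle=-\|\vw\|^2-\Delta\|\vg\|^2 .
\end{equation}

\emph{Step 2: $A+B$ has no zeros in $|\zeta|\le1+\delta$.} Suppose that $1-\zeta+\lambda E(\zeta)=0$ with $0<\lambda\le1$. At $\vg=\vd=1$, the left side of \eqref{eq:square} is $\gamma^2+2(1/\lambda-1)\Re[(1-\zeta)\bar\kappa]$. By \eqref{eq:positive} and \eqref{eq:far}, this excludes $|\zeta|=1$, and for $\lambda=1$ it excludes $1\le|\zeta|\le1+\delta$. For small $\lambda$, the only zero near the closed unit disc is $1+\lambda S+O(\lambda^2)$, which lies outside it. By continuity in $\lambda$, the function $1-\zeta+E=(A+B)/a$ has no zeros in the unit disc either.

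\emph{Step 3: Convexity.} Translate so that $\vx^*=0$, let $f=\beta(F-\min F)$, and fix $T\ge0$. Set $\vp_k=\vg_k=0$ for $k<0$, so that $\vg_k\in\partial f(\vp_k)$ for all $k\le T$. Define
\[
f_k=f(\vp_k),\qquad f_k^*=\langle\vg_k,\vp_k\rangle-f_k,\qquad D_{k,i}=f_k+f_i^*-\langle\vg_i,\vp_k\rangle .
\]
Then $f_k,f_k^*\ge\frac m2\|\vp_k\|^2$, $D_{k,i}\ge0$ and $D_{k,k}=0$. Furthermore,
\[
\langle\vg_i,\vp_k-\varrho^2\vp_{k-1}\rangle=f_k-\varrho^2f_{k-1}+rf_i^*-D_{k,i}+\varrho^2D_{k-1,i}.
\]
Let $\hat\vg_k=\kappa_0\vg_k-\sum_{j\ge1}\kappa_j\vg_{k-j}$ and $\Phi_k=\kappa(1)f_k+\sum_{j\ge1}\kappa_jD_{k,k-j}$. As the $\kappa_j$ are nonincreasing, $\sum_j\kappa_jD_{k-1,k-j}\le\sum_j\kappa_jD_{k-1,k-1-j}$. Therefore
\[
\langle\hat\vg_k,\vp_k-\varrho^2\vp_{k-1}\rangle\ge\Phi_k-\varrho^2\Phi_{k-1}+r\Big(\kappa_0f_k^*-\sum_{j\ge1}\kappa_jf^*_{k-j}\Big).
\]
Multiplying by $2\varrho^{-2k}$, summing, and using $\Phi_{-1}=0$, we get
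\begin{equation}\label{eq:sum}
2\sum_{k=0}^T\varrho^{-2k}\langle\hat\vg_k,\vp_k-\varrho^2\vp_{k-1}\rangle\ge m\kappa_*\Big(\varrho^{-2T}\|\vp_T\|^2+r\sum_{k=0}^T\varrho^{-2k}\|\vp_k\|^2\Big).
\end{equation}

\emph{Step 4: Parseval's identity.} For $k>T$, replace the true trajectory by an artificial one: compute $\vy_k$ from \eqref{eq:AB}, and set $\vp_k=\varrho^2\vp_{k-1}$ and $\vd_k=\vg_k=\vy_k-\vp_k$. Extending the left sum in \eqref{eq:sum} to all $k\ge0$ does not change it. The right side is at least $rm\kappa_*\sum_{k\ge0}\varrho^{-2k}\|\vp_k\|^2$. The inequality $\|\vd_k-\vg_k\|\le\gamma\|\vg_k\|$ still holds for every $k\ge0$.

Write $\vg=\sum_{k\ge0}\vg_k\zeta^k$, and similarly $\vd$ and $\vp$. These are rational functions whose poles are zeros of $A+B$ or equal $\varrho^{-2}$. By Step 2 they are analytic on $|\zeta|\le1/\varrho$. There \eqref{eq:AB} gives
\begin{equation}\label{eq:dynamics}
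(1-\zeta)\vp=-E\vd-(1-\zeta)\vg+\ve,\qquad\|\ve\|\le CR,
\end{equation}
where $\ve$ collects the initial vectors and $C$ does not depend on $T$, $F$ or $n$. Add the weighted error inequalities to \eqref{eq:sum}, and use $1-\varrho^2\zeta=(1-\zeta)+r\zeta$ together with \eqref{eq:square} and \eqref{eq:dynamics}. By Parseval's identity, the function
\[
I=-\|\vw\|^2-\Delta\|\vg\|^2+2\Re\langle\ve,\kappa\vg\rangle+I_0,\qquad I_0=2r\Re\langle\zeta\vp,\kappa\vg\rangle-rm\kappa_*\|\vp\|^2,
\]
has nonnegative mean over the circle $|\zeta|=1/\varrho$.

If $|\zeta-1|\le\delta$, maximizing over $\vp$ gives $I_0\le r|\zeta\kappa|^2\|\vg\|^2/(m\kappa_*)$, and \eqref{eq:near} applies. Otherwise \eqref{eq:dynamics} gives $\|\vp\|\le5\Gamma^3\delta^{-1}(\|\vw\|+\|\vg\|+\|\ve\|)$. Since $r\Gamma^4/\delta\le2c/(c'\Gamma)$, for small $c$ we obtain
\[
I_0\le\frac1{4\Gamma}\big(\|\vw\|^2+\|\vg\|^2+\|\ve\|^2\big),
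\]
and \eqref{eq:far} applies. In both cases $I\le-C_1^{-1}\|\vg\|^2+C_1R^2$, with $C_1$ independent of $T$, $F$ and $n$. Taking means yields $\|\vg_T\|\le C_1\varrho^TR$. Finally $\|\vp_T\|\le\|\vg_T\|/m$, so $\|\vx^{(T+1)}\|$ and $\|\vy_T\|$ are at most $(1+1/m)\|\vg_T\|$.
\end{proof}

\subsection{A cascade of running averages}
Fix parameters $h>0$, $\vartheta>1$ and $\sigma\in(0,1)$. The method stores the center and $\tau-1$ averages $\vz_1,\dots,\vz_{\tau-1}$, which may be started at zero. After each proximal step it sets $\vu\leftarrow\tilde\vx^{(k)}-\vx^{(k+1)}$ and performs
\begin{equation}\label{eq:cascade}
\vz_i\leftarrow\frac{\vz_i+\sigma^{2i}\vu}{1+\sigma^{2i}},\quad \vu\leftarrow\vu+(\vartheta^2-1)\vz_i\quad(i=1,\dots,\tau-1),\qquad \tilde\vx^{(k+1)}=\tilde\vx^{(k)}-h\vu .
\end{equation}
This is the $\tau$-step method with
\[
A=(1-\zeta)\prod_{i=1}^{\tau-1}\frac{1-\zeta+\sigma^{2i}}{1+\sigma^{2i}},\qquad B=h\zeta\prod_{i=1}^{\tau-1}\frac{1-\zeta+\vartheta^2\sigma^{2i}}{1+\sigma^{2i}} .
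\]

\begin{theorem}\label{th:upper}
Let $0<\varepsilon<1-1/\Theta$, $\vartheta^2=(1-\varepsilon)\Theta$ and $h=(2-\varepsilon)/(1+\gamma)$. There are $\sigma,c\in(0,1)$, depending only on $\gamma$ and $\varepsilon$, such that for all $\tau\ge1$ and $m>0$ the method \eqref{eq:cascade} satisfies
\[
1-\rho\ge2(1-\varepsilon)^\tau\,\frac{1-\gamma}{1+\gamma}\,\Theta^{\tau-1}\min\{m,c^\tau\}.
\]
\end{theorem}
\begin{proof}
Put $t_0=t_{2\tau-1}=1$ and $t_l=\vartheta^{(-1)^l}$ for $0<l<2\tau-1$. For $1\le l\le2\tau-1$ let
\[
b_l=\frac{t_l}{t_{l-1}},\qquad W_l=\frac{\sigma^l}{1-\zeta+\sigma^l},\qquad J_l=1+(b_l-1)W_l .
\]
Then $b_l=\vartheta^2$ for even $l$, and $\vartheta^{-2}\le b_l\le1$ for odd $l$. The method uses the even time scales, and we place the multiplier on the odd ones:
\[
E=h\zeta\prod_{l\text{ even}}J_l,\qquad S=h\vartheta^{2(\tau-1)},\qquad \kappa=\frac\gamma h\prod_{l\text{ odd}}J_l .
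\]
Since $\prod_lb_l=1$, we have $\kappa(1)=\gamma/S$. Partial fractions give
\[
\kappa=\frac\gamma h\Big(1-\sum_{l\text{ odd}}r_lW_l\Big),\qquad r_l=(1-b_l)\prod_{j\text{ odd},\,j\ne l}\frac{b_j\sigma^j-\sigma^l}{\sigma^j-\sigma^l}.
\]
If $\sigma<1/\vartheta$, then every $r_l\ge0$. Each $W_l$ has positive decreasing Taylor coefficients, so $\kappa$ is a multiplier.

We next bound $\Delta$ on the unit circle. There $\Re(1-\zeta)\ge0$, and so
\begin{equation}\label{eq:W}
|W_l-\tfrac12|\le\tfrac12,\qquad |W_l|\le\frac{\sigma^l}{|1-\zeta|},\qquad |W_l-1|\le\frac{|1-\zeta|}{\sigma^l}.
\end{equation}
The errors below are sums of geometric series, so their implied constants do not depend on $\tau$.

If $|1-\zeta|\ge\sqrt\sigma$, then $E=h\zeta+O(\sqrt\sigma)$ and $\kappa=\gamma/h+O(\sqrt\sigma)$. With $x=\Re\zeta$,
\[
\Delta=2\gamma\Big(x-\gamma+\frac{1-x}h\Big)+O(\sqrt\sigma)\ge2\gamma\min\Big\{1-\gamma,\ \frac2h-1-\gamma\Big\}-O(\sqrt\sigma),
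\]
and the minimum is positive.

Otherwise, let $l\le2\tau-1$ be the largest index with $|1-\zeta|\le\sigma^{l-1/2}$. By \eqref{eq:W}, $J_j=b_j(1+O(\sigma^{l-j-1/2}))$ for $j<l$, and $J_j=1+O(\sigma^{j-l-1/2})$ for $j>l$. Thus $\bar\kappa E$ is within $O(\sqrt\sigma)$ of $\gamma t_{l-1}J_l$ or of its conjugate. Both points lie in the disc whose diameter joins $\gamma t_{l-1}$ to $\gamma t_l$. Since $\gamma\Theta^{\pm1/2}=1\pm s$, this diameter is contained in
\[
[\gamma/\vartheta,\gamma\vartheta]\subset[1-s',1+s']\qquad\text{for some }s'=s'(\gamma,\varepsilon)<s .
\]
By \eqref{eq:positive}, $\Delta\ge s^2-s'^2-O(\sqrt\sigma)$.

We can therefore fix $\sigma$ so that $\Delta$ has a positive lower bound independent of $\tau$. On $|\zeta|\le1+\sigma^{2\tau}/2$ we have $a\ne0$ and $|W_l|\le2$. Hence Proposition \ref{prop:criterion} applies with $\Gamma=C^\tau$ for some $C=C(\gamma,\varepsilon)$. Using it with $\varepsilon/2$, and noting that $(1-\varepsilon/2)^2\ge1-\varepsilon$, gives the claim.
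\end{proof}

Letting $m\to0$ and then $\varepsilon\to0$ in Theorems \ref{th:lower} and \ref{th:upper} proves \eqref{eq:main}. The two theorems also show that, within the family \eqref{eq:method}, memory of order $\log(1/m)$ is necessary and sufficient to gain some power of $1/m$ over the one-step method.

\section{Convergence of plain methods}\label{sec:plain}
We return to the family of \cite{HS}, in which $A+B=1$ and $S=1/a(1)$. Suppose that $a=1-\sum_{j\ge1}a_j\zeta^j$ with $a_1\ge a_2\ge\dots\ge0$ and $a(1)>0$. Then $a$ has no zeros in the closed unit disc, and $\kappa=\gamma a$ is a multiplier. Using $(1-\zeta)a+B=1$, we find
\begin{equation}\label{eq:plainmargin}
\Delta/\gamma=2\cos(2\arg a)-\gamma(1+|B|^2).
\end{equation}
If this is positive on the unit circle, Proposition \ref{prop:criterion} applies for some $\Gamma$. It gives $\rho<1$ for all $m>0$, and $\liminf_{m\to0}(1-\rho)/m\ge(1-\gamma)/a(1)$.

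\paragraph{Example: BDF2.}
Here $B=(4\zeta-\zeta^2)/3$ and $a=1-\zeta/3$. For $\gamma\le1/2$, $|\zeta|=1$ and $x=\Re\zeta$,
\[
\frac{\Delta}{2\gamma}\ge1-\frac{1-x^2}{5-3x}-\frac{13-4x}{18}=\frac{6x^2+5x+7}{18(5-3x)}>0 .
\]
So BDF2 converges linearly at every step size, whereas \eqref{eq:old} requires $m>2/3$. For $\gamma>3/5$, however, $P_{1+\gamma}(-1)=1-5\gamma/3<0$, and Lemma \ref{lem:sector} gives $\rho>1$ for every $m$. This shows that, for weights of mixed sign, the first term $\gamma$ in \eqref{eq:old} should read $\gamma\|\xi\|_1$.

\begin{theorem}\label{th:plain}
Let $\rho^0_\tau(m)$ be the infimum of the rates of plain $\tau$-step methods. There are $c,C>0$, depending only on $\gamma$, such that for every $\tau\ge1$,
\[
c\,\tau^\nu\le\liminf_{m\to0}\frac{1-\rho_\tau^0(m)}m\le\limsup_{m\to0}\frac{1-\rho_\tau^0(m)}m\le C\tau^\nu .
\]
\end{theorem}
In the rest of this section, $c$ and $C$ denote positive constants that depend only on $\gamma$. Recall that $0<\nu<1/2$.

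\subsection{Fractional weights}
\begin{proof}[Proof of the first inequality in Theorem \ref{th:plain}]
Let $\chi=\nu^2/10$ and $Z=(1-\zeta)/(1-(1-\chi)\zeta)$. Deforming Cauchy's integral onto the branch cut gives
\[
Z^\nu=1-\sum_{j\ge1}w_j\zeta^j,\qquad w_j=\frac{\sin\pi\nu}\pi\int_{1-\chi}^1t^{j-1}\Big(\frac{1-t}{t-1+\chi}\Big)^\nu dt .
\]
The $w_j$ are positive and decreasing, with $w_1=\nu\chi$ and $\sum_jw_j=1$. The tail $\delta=\sum_{j\ge\tau}w_j$ satisfies $\delta/2\le Z(1-1/\tau)^\nu\le(\chi\tau)^{-\nu}$. Define
\[
a=1-\frac1{1+2\delta/\nu}\sum_{j<\tau}w_j\zeta^j,\qquad B=1-(1-\zeta)a .
\]
On the unit circle, $(1+2\delta/\nu)a=Z^\nu+X$ with $|X-2\delta/\nu|\le\delta$. In particular $0<a(1)\le C\tau^{-\nu}$. It remains to show that \eqref{eq:plainmargin} is positive. This is clear at $\zeta=1$, so let $\zeta\ne1$.

We have $\Re(1/Z)=1-\chi/2$, hence $1\ge\cos\arg Z\ge|Z|/2$. The function
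\[
H(z)=\Re z\,\sin\tfrac{\pi\nu}2-|\Im z|\cos\tfrac{\pi\nu}2=|z|\sin\big(\tfrac{\pi\nu}2-|\arg z|\big)
\]
is superadditive. The inequality $\sin\nu x\ge\nu\sin x$ on $[0,\pi/2]$ gives $H(Z^\nu)\ge\frac\nu2|Z|\,|Z^\nu|$ and $H(X)\ge\delta\ge\frac{2\nu}5|X|$. Therefore $H(a)\ge\frac\nu5|Z|\,|a|$. With $\phi=|\arg a|\le\pi\nu/2$, this yields
\[
\cos2\phi-\gamma=2\sin\big(\tfrac{\pi\nu}2+\phi\big)\sin\big(\tfrac{\pi\nu}2-\phi\big)\ge\tfrac25\nu^2|Z| .
\]
On the other hand $B-\zeta=(1-\zeta)(1-a)$. The coefficients of $1-a$ are nonincreasing, at most $\chi/2$, and sum to less than one. So $|B-\zeta|\le\min\{|1-\zeta|,\chi\}\le2\chi|Z|$, and $|B|^2\le1+6\chi|Z|$. Thus $\Delta/\gamma\ge(\frac45\nu^2-6\chi)|Z|>0$.
\end{proof}

\subsection{Optimality of the exponent}
\begin{proof}[Proof of the last inequality in Theorem \ref{th:plain}]
Consider a plain method with $\rho<1$, and let $m\le s^2/2$.

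\emph{Step 1: Convergence forces a frequency inequality.} For $|\zeta|=1$ and $(x,g)\in\mathbb C^2$ with $|x|^2+|g|^2=1$, put $y=Bx$, $d=-Ax$, $p=y-g$ and $u=g-qy$. On this compact set consider the functions
\[
Q=\gamma^2|g|^2-|d-g|^2,\qquad Q_0=\Re(p\bar u),\qquad Q_j=\Re\big((1-\zeta^j)p\bar u\big)\quad(j\in\mathbb Z\setminus\{0\}).
\]
Suppose that some probability measure gives all of them nonnegative mean. In its $L^2$ space, regarded as a real Hilbert space, let $\vx^{(k+1)}=\zeta^{-k}x$, $\vp_k=\zeta^{-k}p$, and likewise for $\vy_k,\vg_k,\vd_k,\vu_k$. Then \eqref{eq:method} holds, $\|\vd_k-\vg_k\|\le\gamma\|\vg_k\|$, $\langle\vu_k,\vp_k\rangle\ge0$ and $\langle\vu_k,\vp_k-\vp_i\rangle\ge0$. On the finite-dimensional span of the vectors with $-\tau\le k\le T$, define
\[
\beta F(\vz)=\frac m2\|\vz\|^2+(1+m)\max\Big\{0,\max_{0\le k\le T}\langle\vu_k,\vz-\vp_k\rangle\Big\}.
\]
The maximum vanishes at $0$ and at each $\vp_k$. Hence $\vx^*=0$ and $\vg_k=m\vp_k+(1+m)\vu_k\in\beta\partial F(\vp_k)$ for $0\le k\le T$, so the trajectory is admissible up to time $T$. The norm $\|\vx^{(k)}\|$ is constant. It is nonzero, because $Q=-s^2$ wherever $x=0$. As $T$ is arbitrary, this contradicts $\rho<1$.

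By weak compactness, some finite subfamily of these functions already admits no such measure. Separation from the nonnegative orthant gives a nonnegative combination of them that is strictly negative everywhere. By strictness we may take the weight of $Q$ to be positive. By homogeneity,
\begin{equation}\label{eq:dual}
Q+2s^2\Re(Mp\bar u)\le0\quad\text{for all }\zeta,x,g,\qquad M=\lambda_0+\sum_{j\ne0}\lambda_j(1-\zeta^j),
\end{equation}
where the sum is finite and all $\lambda_j\ge0$.

\emph{Step 2: Reduction to a disc.} Let $b=\gamma^2/s^2$ and $x=1$. Put
\[
g_0=d/s^2,\qquad v=y-g_0,\qquad w=g_0-qy,\qquad e=\frac{Mv}{1+M},\qquad g=g_0+e .
\]
Then $Q=s^2(\gamma^2|g_0|^2-|e|^2)$, $Mp=e$, $u=w+e$ and $w+qv=(1-q)g_0$. So \eqref{eq:dual} gives
\[
|w+e|^2\le|w|^2-\gamma^2|w+qv|^2=s^2|w-bqv|^2-bq^2|v|^2\le s^2|w-bqv|^2 .
\]
With $q'=q/(1+bq)$, direct substitution shows that $v=(1+b)P_{s^2}$ and $w-bqv=-(1+b)(1+bq)P_{q'}$. Since $q'\in q\mD$, $s^2\in\mD$ and $q'\le s^2$, Lemma \ref{lem:sector} shows that $K=P_{q'}/P_{s^2}$ is analytic and nonzero on the closed unit disc. Dividing by $|w-bqv|^2$, we obtain
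\begin{equation}\label{eq:disc}
\Big|1-\frac{1-W}{K}\Big|\le s\quad\text{on }|\zeta|=1,\qquad W=\frac1{(1+bq)(1+M)} .
\end{equation}
The Laurent coefficients of $W$ are nonnegative and sum to $W(1)<1$.

\emph{Step 3: Growth of $K$.} By \eqref{eq:disc}, $\psi=\log((1-W)/K)$ is continuous on the circle, with $|\Re\psi|\le C$ and $|\Im\psi|\le\arcsin s=\pi\nu$. For a function $\varphi$ on the circle and $0<x<1$, the positive Fourier modes of $\varphi$ sum to
\[
\varphi_+(x)=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{i\omega})\frac{xe^{-i\omega}}{1-xe^{-i\omega}}\,d\omega .
\]
Since $K(0)=1$, we have $\log K(x)=[\log(1-W)]_+(x)-\psi_+(x)$. The real part of the kernel has mean modulus at most $1$, and its imaginary part has mean modulus $\frac1\pi\log\frac{1+x}{1-x}$. Hence $\Re\psi_+(x)\le C-\nu\log(1-x)$.

Let $X_k$ be the random walk on $\mathbb Z$ whose steps have generating function $W/W(1)$, and let $N$ be the first time that $X_k>0$. The Spitzer--Baxter identity \cite[Ch.~XVIII]{Fel} states that for $0<z<1$,
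\[
\exp\Big(-\sum_{k\ge1}\frac{z^k}k\,\mathbb E[x^{X_k};X_k>0]\Big)=1-\mathbb E[z^Nx^{X_N};N<\infty].
\]
At $z=W(1)$ the left side is $\exp([\log(1-W)]_+(x))$, and the right side is at least $1-x$. Therefore $K(x)\ge c(1-x)^{1+\nu}$. On $[0,1]$ we have $P_{q'}=q'+(1-q')A>0$, so $A>-m$ and $P_{s^2}=s^2+\gamma^2A\ge s^2/2$. We conclude that
\begin{equation}\label{eq:Pgrowth}
P_{q'}(x)\ge c(1-x)^{1+\nu},\qquad0<x<1 .
\end{equation}

\emph{Step 4: The degree constraint.} Let $U(t)=P_{q'}(\frac{1-t}{1+t})$ and $r=\frac{1-\rho}{1+\rho}$. We apply Lemma \ref{lem:sector} with $\Lambda_0=q'$ and $\Lambda_1=1$, noting that $P_1=1$. First,
\[
(1+t)^\tau U(t)=q'\prod_{j=1}^\tau(1+t/t_j),\qquad\Re t_j>0,\quad|t_j|\ge r .
\]
Second, $U^{1/(1+2\nu)}$ maps the right half-plane into itself, so the Schwarz--Pick lemma gives $tU'/U\le1+2\nu$ for $t>0$. Fix $t=(1-2\nu)/(2\tau)$. The numbers $\chi_j=\Re\frac t{t+t_j}\in(0,1)$ satisfy
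\[
\sum_j\chi_j\le1+2\nu+\tau t=\tfrac32+\nu<2 .
\]
All but the largest of them are thus at most $\frac34+\frac\nu2<1$. Since $|1+t/t_j|\le1/(1-\chi_j)$, the corresponding factors have product at most $C$. The remaining factor is at most $1+t/r$. Together with \eqref{eq:Pgrowth}, this gives
\[
t^{1+\nu}\le Cm(1+t/r).
\]
Once $Cm\le t^{1+\nu}/2$, it follows that $1-\rho\le2r\le4Cmt^{-\nu}$, uniformly over plain $\tau$-step methods.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With approximate proximal steps, each additional stored vector multiplies the best attainable speed on badly conditioned problems by exactly $\Theta$. This limit is the same for planar quadratics as for all strongly convex functions. Methods that average only past iterates gain a factor of order $\tau^\nu$ instead.

Our lower bounds concern constant coefficients and a fixed step size, and they do not cover adaptive or time-varying weights. The cascade approaches the optimal constant by separating its time scales widely. The threshold $c^\tau$ in Theorem \ref{th:upper} may therefore be small, and the prefactor in Definition \ref{def:rate} may be large. For $\tau\ge2$, the exact value of $\rho_\tau(m)$ at a fixed $m$ remains to be determined.

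\end{document}
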